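# Streaming Is Free up to a Constant: Optimal Private Linear Operators under Repeated Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

Private training with correlated noise releases a causal linear function of a stream of clipped vectors. McMahan, Rush and Thakurta showed that, among exact matrix factorizations, answering online costs nothing. We prove that this remains true, up to a universal constant, among *all* private mechanisms.

Consider any causal linear workload, any dimension, any fixed assignment of records to users, and $\rho$-zCDP with $\rho\le1$. A streaming Gaussian mechanism, computed by one semidefinite program, has worst-case squared error within a constant factor of every private mechanism. The competitor may be biased and nonlinear, and may see the whole stream in advance. The constant depends neither on the horizon nor on how often a user participates. The main step is an interpolation theorem for triangular matrices with weights that couple different time steps. As an application, we determine the optimal error of multi-epoch prefix sums in every dimension.

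## 1. Introduction

We study the private release of $Sx$, where $x$ is a stream of records of Euclidean norm at most one. The workload $S$ is *causal*: each output depends only on records that have already arrived. Prefix sums are the basic example (Dwork et al., 2010; Chan et al., 2011). The iterates of SGD are another, for any fixed schedule of learning rates, momenta and preconditioners (Kairouz et al., 2021; Denisov et al., 2022). In multi-epoch training a user owns many records, which arrive at different times and must be protected together (Choquette-Choo et al., 2023).

**Exact factorizations** The matrix mechanism (Li et al., 2015) writes $S=WH$, adds Gaussian noise to $Hx$, and multiplies by $W$. McMahan et al. (2022) characterized the best factorization. They also found, against their own expectation, that it can be made causal at no cost.

That result compares exact factorizations with each other. On bounded streams all of them can be far from optimal. For $S=I$ and records in $\mathbb R^m$, they lose a factor of order $\sqrt{m/\rho}$ to the mechanism that outputs zero.

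**Arbitrary mechanisms** Existing optimality theorems for general workloads concern offline release. They assume a large dataset or data-independent noise (Edmonds et al., 2020), assume unbiasedness (Nikolov and Tang, 2023), or lose factors that grow with the instance (Nikolov et al., 2013; Błasiok et al., 2019). Tight lower bounds are known for scalar counting (Henzinger et al., 2023; Bairaktari et al., 2026; Harrison and Leeman, 2026).

In other settings the order of events matters. Counting on sparse streams is harder online than offline (Cohen et al., 2024), and adaptive inputs can be harder than fixed ones (Bun et al., 2026).

**Our goal** We want the best streaming mechanism for a given workload, with no restriction on its form. We also want to know how much it would gain by seeing the future. We answer both questions up to universal constants.

**An approximate factorization view** As in Edmonds et al. (2020), we factor a matrix $A$ that need not equal $S$, and release
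$$y=W(Hx+\sigma z),\qquad A=WH,\quad z\sim N(0,I).\tag{1}$$
This mechanism is streaming when $A$ is causal. The best offline $A$ need not be causal, even though $S$ is.

The Cholesky argument of McMahan et al. cannot repair this, because it leaves the product $WH$ unchanged. Deleting the non-causal entries can multiply the noise by order $\log n$ over $n$ steps, as it does for the all-ones matrix. A different construction is needed.

### 1.1. Contributions

Write $\mathrm{err}(\mathcal M)=\sup_x(\mathbb E\|\mathcal M(x)-Sx\|^2)^{1/2}$.

**Theorem 1.1** *There is a universal constant $C$ with the following property. For every causal $S$, every assignment of records to users and every $0<\rho\le1$, a semidefinite program of polynomial size yields a streaming $\rho$-zCDP mechanism $\mathcal M^\star$ of the form (1) such that*
$$\mathrm{err}(\mathcal M^\star)\le C\,\mathrm{err}(\mathcal M)$$
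*for every $\rho$-zCDP mechanism $\mathcal M$, streaming or offline.*

The proof gives $C=1250$ in general, and $C=20$ if each user's records arrive in a single step. Against streaming competitors it gives $C=5.4$ for every assignment. We have not optimized these numbers.

- Every private mechanism is matched, up to a constant, by an approximate factorization (Theorem 3.1). No largeness assumption on the data is needed.
- Every approximate factorization of a causal workload is matched, up to a constant, by a causal one (Theorem 4.1). Most of the work goes into users who participate repeatedly.
- The mechanism $\mathcal M^\star$ remains private and accurate on adaptively chosen streams (Proposition 2.1).
- For $k$ epochs over $b$ users in dimension $m$, the optimal per-step error of prefix sums over all mechanisms has order $\min\{kb,\ \tau(k+\sqrt k\log(1+b/\tau))\}$, where $\tau=\sqrt{2m/\rho}$ (Corollary 5.1).
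- The exact equality of online and offline error does not extend to all mechanisms (Proposition 5.1).

### 1.2. Preliminaries: Privacy Notion and Notation

**Streams** The input $x$ concatenates records $x_j\in\mathbb R^{m_j}$ with $\|x_j\|\le1$. Each record has a public arrival step and a public owner. We write $j\in u$ when user $u$ owns record $j$. Several records may share a step, so the model includes minibatches, per-layer clipping and coordinatewise bounds.

Each output coordinate is due at some step. A matrix is *causal* if an entry vanishes whenever its column has a later step than its row. A mechanism is *streaming* if it produces each output without access to later records.

**Privacy** Two streams are neighbors if they differ only in the records of one user. A mechanism is $\rho$-zCDP if its output laws on neighbors have Rényi divergence $D_\alpha\le\alpha\rho$ for all $\alpha>1$ (Bun and Steinke, 2016). This implies that their KL divergence is at most $\rho$, which is all that Theorem 3.1 uses. We set $\sigma^2=2/\rho$.

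**Notation** The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Singular values are $s_i(\cdot)$, and $e_i$ is a standard basis vector. The matrix $H_u$ consists of the columns of $H$ belonging to user $u$. For a random vector, $\operatorname{Var}$ is the sum of the coordinate variances.

**Organization** Section 2 sets up the convex program. Section 3 compares it with arbitrary mechanisms, and Section 4 imposes causality. Section 5 treats prefix sums, and Section 6 lists open problems. Proofs omitted from these sections appear in the appendices.

## 2. Approximate factorizations of streaming linear operators

Let $\mathcal Q$ be the set of matrices $Q\succeq0$ on the input space with $\operatorname{tr}Q_{jj}\le1$ for every record $j$. Let $\mathcal Q_u$ be the analogous set on the coordinates of user $u$, and let
$$\mathcal P=\Big\{\bigoplus_u p_u\Gamma_u:\ \Gamma_u\in\mathcal Q_u,\ p_u\ge0,\ \sum_up_u=1\Big\}.$$
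These sets are compact and convex, and contain positive definite matrices. We measure bias, sensitivity and noise by
$$\beta(B)=\max_{Q\in\mathcal Q}\|BQ^{1/2}\|_F,\qquad \mathrm{sens}(H)=\max_{P\in\mathcal P}\|HP^{1/2}\|_F,$$
$$\gamma(A)=\inf\{\|W\|_F:\ A=WH,\ \mathrm{sens}(H)\le1\}.$$

**Proposition 2.1** *If $\mathrm{sens}(H)\le1$, then (1) is $\rho$-zCDP and $\mathrm{err}^2\le\beta(S-A)^2+\sigma^2\|W\|_F^2$. If $A$ is causal, the mechanism is streaming. It is then also $\rho$-zCDP on adaptively chosen streams, with squared error at most twice this bound.*

We therefore define
$$\mathcal L(A)=\big(\beta(S-A)^2+\sigma^2\gamma(A)^2\big)^{1/2}.$$
Let $\mathcal L_{\rm off}$ be its minimum over all $A$, and $\mathcal L_{\rm on}$ its minimum over causal $A$.

Semidefinite duality gives
$$\beta(B)^2=\min\Big\{\sum_jd_j:\ B^\top B\preceq\bigoplus_jd_jI\Big\}.\tag{2}$$
Likewise, $\mathrm{sens}(H)\le1$ holds exactly when there are $c_j\ge0$ with
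$$H_u^\top H_u\preceq\bigoplus_{j\in u}c_jI,\qquad\sum_{j\in u}c_j\le1\qquad\text{for all }u.\tag{3}$$
By Schur complements, $\mathcal L_{\rm on}^2$ is the minimum of $\sum_jd_j+\sigma^2\operatorname{tr}\Sigma$ over causal $A$ and over $\Sigma,d,c$, subject to
$$\begin{pmatrix}I&S-A\\(S-A)^\top&\bigoplus_jd_jI\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}\Sigma&A_u\\A_u^\top&\bigoplus_{j\in u}c_jI\end{pmatrix}\succeq0,\qquad\sum_{j\in u}c_j\le1.$$
Sublevel sets are compact, so the minimum is attained. A solution defines $\mathcal M^\star$ through $W=\Sigma^{1/2}$ and $H=W^\dagger A$, and $\mathrm{err}(\mathcal M^\star)\le\mathcal L_{\rm on}$.

Both main proofs use the following minimax form.

**Lemma 2.1** *We have $\gamma(A)=\max_{P\in\mathcal P}\|AP^{1/2}\|_*$. If $\mathcal A$ is the space of all matrices or of all causal matrices, then*
$$\min_{A\in\mathcal A}\mathcal L(A)^2=\sup_{Q\in\mathcal Q,\ P\in\mathcal P,\ P\succ0}\ \inf_{A\in\mathcal A}\Big(\|(S-A)Q^{1/2}\|_F^2+\sigma^2\|AP^{1/2}\|_*^2\Big).\tag{4}$$

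*Remark.* To bound the left side, we may choose a different $A$ for each pair $(Q,P)$.

## 3. Factorizations compete with every mechanism

We run a given mechanism on a rounded Gaussian input and regress its output on that Gaussian. Accuracy will control the bias of the regression matrix. Privacy will control its factorization norm, through the next lemma.

**Lemma 3.1** *Let $v$ be a standard Gaussian vector. Given $v$, draw $y$ from one of finitely many laws, any two of which have KL divergence at most $\rho$. For square-integrable $\phi(y)$ and $f(v)$ of the same dimension as $v$,*
$$\mathbb E\langle\phi(y),v\rangle\le\sqrt{2\rho e^\rho}\,\big(\mathbb E\|\phi(y)-f(v)\|^2\big)^{1/2}.$$

**Theorem 3.1** *If the output laws of $\mathcal M$ on neighbors have KL divergence at most $\rho$, then*
$$\mathcal L_{\rm off}\le\sqrt{\pi/2}\,(1+2e^{\rho/2})\,\mathrm{err}(\mathcal M).$$
*If $\mathcal M$ is streaming, the same bound holds for $\mathcal L_{\rm on}$.*

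**Proof** Assume $\mathrm{err}(\mathcal M)<\infty$. Fix $Q\in\mathcal Q$ and a positive definite $P=\bigoplus p_u\Gamma_u\in\mathcal P$, and put $\Gamma=\bigoplus\Gamma_u$. Take independent $\theta\sim N(0,Q)$ and $v\sim N(0,I)$. For $0<\eta<1$, let
$$g=\sqrt\eta\,\theta+\sqrt{1-\eta}\,\Gamma^{1/2}v.$$
Its covariance $K=\eta Q+(1-\eta)\Gamma$ is positive definite and belongs to $\mathcal Q$.

*Rounding.* Diagonalize each record's block as $K_{jj}=\sum_i\lambda_io_io_i^\top$, and set
$$x_j=\sum_i\sqrt{\lambda_i}\,\operatorname{sign}\langle o_i,g_j\rangle\,o_i.$$
Then $\|x_j\|\le1$, and $x$ takes finitely many values. Put $\omega=\sqrt{2/\pi}$. A centered scalar $\xi$ of variance $\lambda$, jointly Gaussian with $g$, satisfies $\mathbb E[\sqrt\lambda\operatorname{sign}(\xi)g]=\omega\mathbb E[\xi g]$. Hence $\mathbb E[xg^\top]=\omega K$.

*Regression.* Let $y=\mathcal M(x)$. Define $A$ so that $\omega Ag$ is the $L^2$ projection of $y$ onto the linear functions of $g$.

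Suppose $\mathcal M$ is streaming and $y_i$ is due at step $t$. Then $\mathbb E[y_i\mid g]$ depends only on $g_{\le t}$. The remaining coordinates of $g$ are a linear function of $g_{\le t}$ plus an independent centered residual. So in this case $A$ is causal.

*Bias.* The projection of $y-Sx$ is $\omega(A-S)g$. Since $K\succeq\eta Q$,
$$\omega^2\eta\,\|(S-A)Q^{1/2}\|_F^2\le\mathrm{err}(\mathcal M)^2.\tag{5}$$

*Noise.* Given $g$, the vectors $y$ and $v$ are independent, and $\mathbb E[v\mid g]$ is linear in $g$. Therefore
$$\mathbb E[yv^\top]=\omega A\,\mathbb E[gv^\top]=\omega\sqrt{1-\eta}\,A\Gamma^{1/2}.$$
Choose $O$ with $\|O\|\le1$ and $\langle O,AP^{1/2}\rangle=\|AP^{1/2}\|_*$. Then
$$\omega\sqrt{1-\eta}\,\|AP^{1/2}\|_*=\sum_u\sqrt{p_u}\,\mathbb E\langle O_u^\top y,v_u\rangle.$$
In the term for $u$, condition on $\theta$ and on the other blocks of $v$. Varying $v_u$ now changes only the records of $u$, so Lemma 3.1 applies with $\phi=O_u^\top y$ and $f=O_u^\top Sx$. Jensen's inequality and Cauchy–Schwarz give
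$$\omega\sqrt{1-\eta}\,\|AP^{1/2}\|_*\le\sqrt{2\rho e^\rho}\sum_u\sqrt{p_u}\big(\mathbb E\|O_u^\top(y-Sx)\|^2\big)^{1/2}\le\sqrt{2\rho e^\rho}\,\mathrm{err}(\mathcal M).\tag{6}$$

By (5) and (6), the infimum in (4) is at most
$$\frac\pi2\Big(\frac1\eta+\frac{4e^\rho}{1-\eta}\Big)\mathrm{err}(\mathcal M)^2.$$
Take $\eta=(1+2e^{\rho/2})^{-1}$. ∎

*Remark.* Summing correlations over users is the fingerprinting method (Bun et al., 2014). The rounding is the one behind the $\pi/2$ theorem of Nesterov (1998).

*Remark.* Exponential growth in $\rho$ is unavoidable here. For one scalar record, randomized response on a grid has error $e^{-\Omega(\rho)}$ as $\rho\to\infty$, while $\mathcal L_{\rm off}$ has order $\rho^{-1/2}$.

## 4. Incorporating the streaming constraint

We look for a causal approximation of the form $ST$, where $T$ is a causal filter applied to the input. The filter comes from three lemmas of matrix analysis.

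**Lemma 4.1 (Cut-off)** *For every real matrix $N$ there is a lower-triangular $L$ such that, for all $i$,*
$$\|Le_i\|,\ \|L^\top e_i\|\le\tfrac1{\sqrt2}\|Ne_i\|,\qquad
\|N(I-L^2)e_i\|,\ \|N(I-L^2)^\top e_i\|\le\tfrac{\sqrt5}2\|Ne_i\|.$$
*Moreover, $|\xi^\top N(I-L^2)N^\top\zeta|\le2$ for all orthogonal unit vectors $\xi,\zeta$.*

*Remark.* Bounds on individual columns can be summed against any diagonal weight. This suffices when $P$ couples only simultaneous coordinates. With repeated participation $P$ couples different steps, and passing to its eigenbasis destroys causality. The next two lemmas provide a causal substitute for that eigenbasis.

**Lemma 4.2 (Majorant)** *For every $\Gamma\succ0$ there is a lower-triangular $F$ with*
$$F+F^\top\succ0,\qquad\|F^{-1}\Gamma^{1/2}\|\le1,\qquad\|F\|_F^2\le355\operatorname{tr}\Gamma.$$

*Remark.* The Cholesky factor of $\Gamma$ has the last two properties. The first is what lets us apply analytic functions to $F$ with bounds independent of its size.

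**Lemma 4.3 (Filter bank)** *Let $F$ be a causal matrix on the input space with $F+F^\top\succ0$. There are a finite set of auxiliary coordinates, each assigned a step, a causal map $V$ into them, a causal map $U$ back, and a positive diagonal matrix $\Lambda$ on them, such that $UV=I$ and*
$$\|U\|,\ \|V\|,\ \|\Lambda^{-1}VF\|,\ \|F^{-1}U\Lambda\|\le\sqrt5.$$

Together these lemmas give our main technical result.

**Theorem 4.1** *For every causal $S$, every assignment of records to users and every $\sigma>0$,*
$$\mathcal L_{\rm on}\le225\,\mathcal L_{\rm off}.$$
*If each user's records arrive in a single step, then $\mathcal L_{\rm on}\le3.6\,\mathcal L_{\rm off}$.*

**Proof** Take an optimal offline decomposition $S=B+WH$ with $\mathrm{sens}(H)\le1$. Put $w=\sigma\|W\|_F$, and let $a>\beta(B)$. Fix $Q\in\mathcal Q$ and a positive definite $P=\bigoplus p_u\Gamma_u\in\mathcal P$. By Lemma 2.1, it suffices to find a causal $T$ for which
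$$\mathsf{bias}=\|S(I-T)Q^{1/2}\|_F\qquad\text{and}\qquad\mathsf{noise}=\sigma\|STP^{1/2}\|_*$$
are suitably bounded in terms of $a$ and $w$.

*Step 1: normalization.* Let $D$ be positive and diagonal. Multiply $S,B,H$ on the right by $D^{-1/2}$, and replace $Q,P$ by $D^{1/2}QD^{1/2}$ and $D^{1/2}PD^{1/2}$. After conjugating $T$ by $D^{1/2}$, both costs are unchanged. Causality and the bound $\|HP^{1/2}\|_F\le1$ are also preserved.

We claim that after a suitable rescaling there are causal $U,V$ and a positive diagonal $\Lambda$ with $UV=I$ and
$$\|B\|\le1,\quad\operatorname{tr}Q\le g^2,\quad\|U\|,\|V\|,\|\Lambda^{-1}VP^{1/2}\|\le\kappa,\quad\|HU\Lambda\|_F\le\kappa h.\tag{7}$$
Here $(\kappa^2,g,h)=(1,a,1)$ in the single-step case, and $(\kappa^2,g,h)=(5,\sqrt2a,27)$ in general.

By (2), choose $d_j>0$ with $\sum d_j=a^2$ and $B^\top B\preceq\bigoplus d_jI$.

In the single-step case, rescale by $D=\bigoplus d_jI$. Diagonalize $P^{1/2}=V^\top\Lambda V$ one user at a time, and put $U=V^\top$. These orthogonal matrices mix only simultaneous coordinates, so they are causal. Since $\|HU\Lambda\|_F=\|HP^{1/2}\|_F$, we obtain (7).

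In general, take $c_j$ from (3), put $q_u=\sum_{j\in u}d_j$, and rescale by
$$D=\bigoplus_u\bigoplus_{j\in u}(d_j+q_uc_j)I.$$
The coefficients of user $u$ sum to at most $2q_u$. After rescaling, therefore,
$$\|B\|\le1,\qquad\operatorname{tr}Q\le2a^2,\qquad\|H_u\|^2\le1/q_u,\qquad\operatorname{tr}P_{uu}\le2p_uq_u.$$
Order each user's coordinates by arrival, and apply Lemma 4.2 to $P_{uu}$ to get $F_u$. The matrix $F=\bigoplus F_u$ is causal, and $F+F^\top\succ0$. Also $\|F^{-1}P^{1/2}\|\le1$, and
$$\|HF\|_F^2=\sum_u\|H_uF_u\|_F^2\le\sum_u\frac{355\cdot2p_uq_u}{q_u}<27^2.$$
Take $U,V,\Lambda$ from Lemma 4.3. The identities
$$\Lambda^{-1}VP^{1/2}=(\Lambda^{-1}VF)(F^{-1}P^{1/2}),\qquad HU\Lambda=(HF)(F^{-1}U\Lambda)$$
complete the proof of (7).

*Step 2: the filter.* For a parameter $s>0$, put
$$\widehat H=HU\Lambda^{1/2},\qquad\widehat G=\Lambda^{-1/2}VQ^{1/2},\qquad N=\sqrt s\begin{pmatrix}\widehat H/h\\\widehat G^\top/g\end{pmatrix}.$$
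By (7), $\|N\Lambda^{1/2}\|_F^2\le2\kappa^2s$. Order the auxiliary coordinates by step, take $L$ from Lemma 4.1, and define
$$T=U\Lambda^{1/2}L^2\Lambda^{-1/2}V.$$
This matrix is causal, and $I-T=U\Lambda^{1/2}(I-L^2)\Lambda^{-1/2}V$.

Square the column bounds of Lemma 4.1 and sum them with weights $\Lambda_{ii}$. Together with (7), this gives
$$\begin{aligned}
\|(I-T)Q^{1/2}\|_F&\le\kappa\,\|\widehat G^\top(I-L^2)^\top\Lambda^{1/2}\|_F\le\sqrt{5/2}\,\kappa^2g,\\
\|H(I-T)P^{1/2}\|_F&\le\kappa\,\|\widehat H(I-L^2)\Lambda^{1/2}\|_F\le\sqrt{5/2}\,\kappa^2h,\\
\|TP^{1/2}\|_*&\le\kappa^2\|\Lambda^{1/2}L\|_F\|L\Lambda^{1/2}\|_F\le\kappa^4s.
\end{aligned}$$
Vectors supported on the two different row blocks of $N$ are orthogonal. The last part of Lemma 4.1 thus gives
$$\|H(I-T)Q^{1/2}\|=\|\widehat H(I-L^2)\widehat G\|\le2gh/s.$$

*Step 3: the costs.* Since $S=B+WH$ and $\|B\|\le1$,
$$\begin{aligned}
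\mathsf{bias}&\le\|(I-T)Q^{1/2}\|_F+\|W\|_F\|H(I-T)Q^{1/2}\|,\\
\mathsf{noise}&\le\sigma\|TP^{1/2}\|_*+w\big(1+\|H(I-T)P^{1/2}\|_F\big).
\end{aligned}$$
Choosing $s=\sqrt{2h}\,g/(\sigma\kappa^2)$ yields
$$\mathsf{bias}\le\sqrt{5/2}\,\kappa^2g+\sqrt{2h}\,\kappa^2w,\qquad
\mathsf{noise}\le\sqrt{2h}\,\kappa^2g+\big(1+\sqrt{5/2}\,\kappa^2h\big)w.$$
In the two cases, the matrix of coefficients of $(a,w)$ is entrywise at most
$$\begin{pmatrix}\sqrt{5/2}&\sqrt2\\\sqrt2&1+\sqrt{5/2}\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}12&37\\52&215\end{pmatrix}.$$
The first has operator norm $2+\sqrt{5/2}<3.6$. The second has Frobenius norm below $225$. Apply (4) and let $a\downarrow\beta(B)$. ∎

*Remark.* With $\gamma$ and $\beta$ replaced by the nuclear and operator norms, the corresponding statement is Theorem 2.1(ii) of Pisier (1992), a matrix form of the interpolation theorem of Jones (1983). Squaring an analytic cut-off is a device from that literature. Lemmas 4.2 and 4.3 play the role of the analytic partitions of unity used for scalar weights (Bourgain, 1984; Kislyakov and Xu, 1994). Here the weight $P$ is a matrix that need not commute with the projections onto the past.

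**Proof of Theorem 1.1** For $\rho\le1$, the constant in Theorem 3.1 is below $5.4$. Combine that theorem with Theorem 4.1 and $\mathrm{err}(\mathcal M^\star)\le\mathcal L_{\rm on}$. ∎

The argument also applies to approximate differential privacy.

**Corollary 4.1** *Suppose each user owns at most $d$ coordinates, $0<\varepsilon\le1$, and $0<\delta\le\min\{1/2,\varepsilon^2/d\}$. Some streaming $(\varepsilon,\delta)$-DP mechanism of the form (1) has error $O(\sqrt{\log(1/\delta)})$ times that of every offline $(\varepsilon,\delta)$-DP mechanism. The implied constant is universal.*

## 5. Optimal error for prefix sums

Let $S_n$ be the $n\times n$ lower-triangular matrix of ones. Suppose $b$ users take turns in a fixed order for $k$ epochs, so that $n=kb$. Each turn contributes one record in $\mathbb R^m$, and the workload is $S_n\otimes I_m$.

**Corollary 5.1** *Let $\rho\le1$ and $\tau=\sqrt{2m/\rho}$. Over all $\rho$-zCDP mechanisms, and also over the streaming ones,*
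$$\inf_{\mathcal M}\frac{\mathrm{err}(\mathcal M)}{\sqrt n}=\Theta\Big(\min\Big\{n,\ \tau\big(k+\sqrt k\log(1+b/\tau)\big)\Big\}\Big),$$
*with universal constants.*

For exact factorizations the order is $\tau(k+\sqrt k\log n)$ (Kalinin et al., 2025). Boundedness thus lets a mechanism ignore time scales shorter than $\tau$. No mechanism with nontrivial error avoids the term $\tau k$.

Some constant loss from streaming is real.

**Proposition 5.1** *For $S_2$ with two users, scalar records and $\rho=1/20$, the optimal streaming error is strictly larger than the optimal offline error.*

## 6. Future work and open problems

Our assignment of records to users is arbitrary but fixed. Minimum-separation schemas protect many overlapping participation patterns at once. Both of our proofs use the disjointness of users, and we do not know whether streaming is free for such schemas.

We also leave open the maximum error over time, arbitrary data universes, and the removal of the factor $\sqrt{\log(1/\delta)}$ from Corollary 4.1.

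Finally, the constant in Theorem 4.1 is probably far from sharp. For a given workload, solving the two semidefinite programs gives the exact ratio $\mathcal L_{\rm on}/\mathcal L_{\rm off}$. It would be interesting to find its supremum.

## Appendix A. Proofs for Section 2

**Proof (Proposition 2.1)** For any valid stream, $xx^\top\in\mathcal Q$ and $x_ux_u^\top\in\mathcal Q_u$. Thus $\|(S-A)x\|\le\beta(S-A)$, and neighbors satisfy $\|H(x-x')\|\le2$. The error bound follows, and so does privacy, by the Gaussian mechanism.

Now let $A$ be causal. We follow the rotation argument of Denisov et al. (2022). Let $\Pi_t$ project onto the span of the rows of $W$ due by step $t$. Causality implies that $\Pi_tH$ vanishes on all later coordinates. At step $t$ we can therefore release $(\Pi_t-\Pi_{t-1})(Hx+\sigma z)$. These releases have independent noise, and those made so far determine the outputs due so far.

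Suppose an adversary builds neighbors $x,x'$ adaptively. The vector $\mu_t=(\Pi_t-\Pi_{t-1})H(x-x')/\sigma$ is determined before release $t$, and $\sum_t\|\mu_t\|^2\le2\rho$ on every path. The privacy loss is $Z=\sum_t(\langle\mu_t,z\rangle+\|\mu_t\|^2/2)$, so
$$e^{(\alpha-1)Z}\le e^{\alpha(\alpha-1)\rho}\prod_t\exp\Big((\alpha-1)\langle\mu_t,z\rangle-\tfrac12(\alpha-1)^2\|\mu_t\|^2\Big).$$
The product has mean one, which gives $D_\alpha\le\alpha\rho$. Finally, $\|y-Sx\|^2\le2\beta(S-A)^2+2\sigma^2\|Wz\|^2$ on every path. ∎

**Proof (Lemma 2.1)** If $A=WH$ and $\mathrm{sens}(H)\le1$, then $\|AP^{1/2}\|_*\le\|W\|_F\|HP^{1/2}\|_F\le\|W\|_F$.

Conversely, let $\Sigma\succ0$ have trace one. Rescaling the factorization $\Sigma^{1/2}\cdot\Sigma^{-1/2}A$ shows that $\gamma(A)^2\le\max_P\operatorname{tr}(\Sigma^{-1}APA^\top)$. Sion's minimax theorem exchanges the infimum over $\Sigma$ with this maximum. The first claim then follows from
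$$\inf_\Sigma\operatorname{tr}(\Sigma^{-1}APA^\top)=\big(\operatorname{tr}(APA^\top)^{1/2}\big)^2=\|AP^{1/2}\|_*^2.$$

This formula also shows that $\|AP^{1/2}\|_*^2$ is concave in $P$. The objective in (4) is therefore concave in $(Q,P)$ and convex in $A$, and Sion's theorem applies again. Its infimum over $A$ is concave and nonnegative. Mixing $P$ with a small multiple of a positive definite member of $\mathcal P$ thus shows that the restriction $P\succ0$ does not change the supremum. ∎

## Appendix B. Proofs of the privacy inequalities

**Proof (Lemma 3.1)** Let $p_v$ be the density of $y$ given $v$, and let $p=\mathbb E_vp_v$. By convexity, the mutual information of $v$ and $y$ is at most $\rho$. A law with mean $\mu$ has KL divergence at least $\|\mu\|^2/2$ from $N(0,I)$. Applying this to the posterior of $v$ gives
$$\mathbb E\|\mathbb E[v\mid y]\|^2\le2\rho.\tag{8}$$
Hence $\mathbb E\langle\phi,v\rangle=\mathbb E\langle\phi-\mathbb E\phi,\mathbb E[v\mid y]\rangle\le\sqrt{2\rho\operatorname{Var}\phi}$.

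We bound $\operatorname{Var}\phi$ by a maximal-correlation estimate (compare Ordentlich and Polyanskiy, 2022). Cauchy–Schwarz and Jensen's inequality give
$$\int\frac{p_vp_{v'}}p\ge\Big(\int\sqrt{p_vp_{v'}}\Big)^2\ge e^{-\rho}.\tag{9}$$
For any square-integrable $r(v)$ and an independent copy $v'$ of $v$, it follows that
$$\mathbb E\operatorname{Var}(r\mid y)=\tfrac12\mathbb E_{v,v'}\Big[\|r(v)-r(v')\|^2\int\frac{p_vp_{v'}}p\Big]\ge e^{-\rho}\operatorname{Var}r.$$
So $r\mapsto\mathbb E[r\mid y]$ has squared norm at most $1-e^{-\rho}$ on centered functions. The same holds for its adjoint $\phi\mapsto\mathbb E[\phi\mid v]$. Consequently
$$\mathbb E\|\phi-f\|^2\ge\mathbb E\operatorname{Var}(\phi\mid v)\ge e^{-\rho}\operatorname{Var}\phi.\qquad∎$$

**Proof (Corollary 4.1)** We replace (8) and (9). Let $\ell=p_v/p$, and let $\bar\ell$ be $\ell$ clipped to $[e^{-\varepsilon},e^\varepsilon]$. Privacy and convexity give $\int|\ell-\bar\ell|\,p\le2\delta$ for each $v$. Write
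$$\mathbb E[v\mid y]=\mathbb E_v[v(\bar\ell-1)]+\mathbb E_v[v(\ell-\bar\ell)].$$
By Bessel's inequality, the first term has norm at most $e^\varepsilon-1\le2\varepsilon$.

Since $\mathbb E_v|\ell-\bar\ell|\le\mathbb E_v|\ell-1|\le2$, the second term has squared norm at most $2\mathbb E_v[\|v\|^2|\ell-\bar\ell|]$. The mean of this over $y$ is at most $4d\delta\le4\varepsilon^2$. So (8) holds with $16\varepsilon^2$ on the right.

Also $\int\sqrt{p_vp_{v'}}\ge\int\min(p_v,p_{v'})\ge2(1-\delta)/(1+e^\varepsilon)\ge1/4$. So (9) holds with $1/16$ on the right, and Lemma 3.1 holds with constant $16\varepsilon$.

The proof of Theorem 3.1 now gives $\mathcal L_{\rm off}\le\sqrt{\pi/2}\,(1+16\varepsilon\sigma)\,\mathrm{err}(\mathcal M)$ for every $\sigma>0$. Mechanism (1) is $(\varepsilon,\delta)$-DP for some $\sigma=O(\sqrt{\log(1/\delta)}/\varepsilon)$. Apply Theorem 4.1 with this $\sigma$. ∎

## Appendix C. Proofs of the lemmas in Section 4

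**Proof (Lemma 4.1)** Let $M=N^\top N$, and let $J$ be the lower-triangular matrix with $J+J^\top=M$. Put $R=(I+J)^{-1}$ and $L=I-R$. From $R^{-1}+R^{-\top}=2I+M$ we get
$$R+R^\top=2R^\top R+R^\top MR.\tag{10}$$
The matrix $R^\top$ satisfies the same identity and has the same diagonal. Every estimate below therefore also holds with $R,L$ transposed.

Identity (10) rearranges to $2L^\top L+R^\top MR=2I-R-R^\top$. Since $R_{ii}=(1+M_{ii}/2)^{-1}$, its diagonal gives
$$2\|Le_i\|^2+\|NRe_i\|^2\le M_{ii}=\|Ne_i\|^2.\tag{11}$$
This proves the first pair of bounds.

Identity (10) also gives $R^\top MR=\frac12I-2(R-\frac12I)^\top(R-\frac12I)$, so $\|NR\|\le1/\sqrt2$. Since $I-L^2=R+RL$, Cauchy–Schwarz and (11) yield
$$\|N(I-L^2)e_i\|\le\|NRe_i\|+\tfrac12\cdot\sqrt2\|Le_i\|\le\tfrac{\sqrt5}2\|Ne_i\|.$$

For the last claim, put $\Phi=I-NRN^\top$. By (10) and its counterpart for $R^\top$,
$$\|\Phi\zeta\|^2+2\|RN^\top\zeta\|^2=1,\qquad\|\Phi^\top\xi\|^2+2\|R^\top N^\top\xi\|^2=1.$$
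Let $r=|\xi^\top\Phi\zeta|$. Then $r\le\min\{\|\Phi\zeta\|,\|\Phi^\top\xi\|\}\le1$. Using $I-L^2=2R-R^2$ and $\xi\perp\zeta$,
$$|\xi^\top N(I-L^2)N^\top\zeta|=\big|2\xi^\top\Phi\zeta+\langle R^\top N^\top\xi,RN^\top\zeta\rangle\big|\le2r+\frac{1-r^2}2\le2.\qquad∎$$

Lemma 4.2 is dual to the following inequality. Its proof uses the perturbation-determinant method familiar from Matsaev's theorem on Volterra operators (Gohberg and Krein, 1970).

**Proposition C.1** *Let $Y\succeq0$, and suppose $Y-Y'$ is strictly upper triangular. With $\nu=\sin(\pi/10)$,*
$$\operatorname{tr}Y^{2/3}\le\nu^{-5/3}\sum_is_i(Y')^{2/3}.$$

**Proof** Let $z=re^{9\pi\mathrm i/10}$ with $r>0$. For $\lambda\ge0$ we have $|1+z\lambda|\ge\nu$, so $\|(I+zY)^{-1}\|\le1/\nu$. Strict triangularity gives
$$1=\det\big(I+z(Y-Y')\big)=\det(I+zY)\,\det\big(I-z(I+zY)^{-1}Y'\big).$$
Every square matrix $E$ satisfies $|\det(I+E)|\le\prod_i(1+s_i(E))$. Therefore
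$$-\sum_i\log|1+z\,s_i(Y)|\le\sum_i\log\big(1+r\,s_i(Y')/\nu\big).\tag{12}$$
For $0<p<1$, $|\varphi|<\pi$ and $\lambda\ge0$,
$$\int_0^\infty\log|1+\lambda re^{\mathrm i\varphi}|\,\frac{dr}{r^{1+p}}=\frac{\pi\lambda^p\cos(p\varphi)}{p\sin(\pi p)}.$$
This is Euler's integral when $\varphi=0$, and follows in general by analytic continuation in $\lambda e^{\mathrm i\varphi}$.

Integrate (12) in this way with $p=2/3$. Since $\cos(3\pi/5)=-\nu$, we obtain $\nu\operatorname{tr}Y^{2/3}\le\nu^{-2/3}\sum_is_i(Y')^{2/3}$. ∎

**Proof (Lemma 4.2)** Consider lower-triangular matrices $E$ with $\|E\Gamma^{1/2}\|\le1$ and $K=(E+E^\top)/2\succ0$. Minimize $\operatorname{tr}K^{-2}$ over this set. The set is bounded and contains small multiples of $I$, and the objective diverges as $K$ becomes singular. So a minimizer $E$ exists. Let $\mu$ be the minimum value, and put $Y=K^{-3}$.

Let $E'$ be any lower-triangular matrix with $\|E'\Gamma^{1/2}\|\le1$. A short step from $E$ toward $E'$ stays feasible, and the directional derivative is $-2\langle Y,E'-E\rangle$. Hence
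$$\langle Y,E'\rangle\le\langle Y,E\rangle=\mu.$$
The linear functional $E'\Gamma^{1/2}\mapsto\langle Y,E'\rangle$ thus has norm at most $\mu$ with respect to the operator norm. By Hahn–Banach there is a matrix $Z$ with $\|Z\|_*\le\mu$ and $\langle Y,E'\rangle=\langle Z\Gamma^{1/2},E'\rangle$ for all lower-triangular $E'$.

This says that $Y-Z\Gamma^{1/2}$ is strictly upper triangular. Proposition C.1 and Hölder's inequality for singular values, with $\frac32=1+\frac12$, give
$$\mu=\operatorname{tr}Y^{2/3}\le\nu^{-5/3}\big(\|Z\|_*\|\Gamma^{1/2}\|_F\big)^{2/3}\le\nu^{-5/3}\mu^{2/3}(\operatorname{tr}\Gamma)^{1/3}.$$
Thus $\mu\le\nu^{-5}\operatorname{tr}\Gamma$, and $\nu^{-5}=(1+\sqrt5)^5<355$.

Set $F=E^{-1}$. Then $F+F^\top=2F^\top KF\succ0$ and $\|F^{-1}\Gamma^{1/2}\|\le1$. By the Fan–Hoffman inequality, the $i$th largest singular value of $E$ is at least the $i$th largest eigenvalue of $K$ (Bhatia, 1997, Proposition III.5.1). So $\|F\|_F^2\le\operatorname{tr}K^{-2}=\mu$. ∎

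**Proof (Lemma 4.3)** The construction is a square function in the sense of McIntosh (1986). We use the matrix-valued von Neumann inequality in the following form: if $F+F^\top\succ0$ and $f$ is a bounded analytic matrix-valued function on $\operatorname{Re}z>0$, then $\|f(F)\|\le\sup_z\|f(z)\|$. It follows from the Sz.-Nagy dilation theorem applied to the Cayley transform of $F$ (Paulsen, 2002).

Let
$$\psi(z)=\frac{z^{1/2}}{(1+z)^2},\qquad\chi(z)=z\psi(z).$$
For $\Delta>0$ and integers $|j|\le\Delta^{-2}$, set $\lambda_j=e^{j\Delta}$ and
$$V_j=\sqrt{6\Delta}\,\psi(F/\lambda_j),\qquad U_j=\sqrt{6\Delta}\,\chi(F/\lambda_j).$$
These matrices are real polynomials in $F$, so they are causal.

Use one copy of the input coordinates for each $j$, keeping their steps. Let $V$ be the block column $(V_j)$, let $U^0$ be the block row $(U_j)$, and let $\Lambda=\bigoplus\lambda_jI$. Then $\Lambda^{-1}VF$ is the block column $(U_j)$, and $F^{-1}U^0\Lambda$ is the block row $(V_j)$.

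If $\operatorname{Re}z>0$ and $r=|z|$, then
$$|\psi(z)|^2\le\frac r{(1+r^2)^2},\qquad|\chi(z)|^2\le\frac{r^3}{(1+r^2)^2}.$$
Both bounds are unimodal, are at most one, and have integral $\pi/4$ against $dr/r$. Their Riemann sums with mesh $\Delta$ in $\log r$ are therefore at most $\pi/4+\Delta$. By von Neumann's inequality, each of $V$, $U^0$, $\Lambda^{-1}VF$ and $F^{-1}U^0\Lambda$ has squared norm at most $6(\pi/4+\Delta)$. This is below $4.8$ for small $\Delta$.

Finally,
$$6\int_0^\infty\chi(z/\lambda)\psi(z/\lambda)\frac{d\lambda}\lambda=6\int_0^\infty\frac{z^2\lambda}{(z+\lambda)^4}\,d\lambda=1.$$
The Riemann sums converge locally uniformly on the open right half-plane, which contains the spectrum of $F$. Hence $Z=U^0V\to I$ as $\Delta\to0$.

For small $\Delta$, the matrix $Z^{-1}$ is a polynomial in $F$ and $\|Z^{-1}\|^2\le5/4.8$. It is causal and commutes with $F$, so $U=Z^{-1}U^0$ has all the required properties. ∎

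## Appendix D. Proofs for Section 5

**Proof (Corollary 5.1)** By Proposition 2.1 and Theorem 3.1, it suffices to bound $\mathcal L_{\rm on}$ above and $\mathcal L_{\rm off}$ below.

*Reduction to $m=1$.* The loss is convex and invariant under conjugation by $I\otimes O$ for orthogonal $O$. Averaging lets us take $A=A_0\otimes I_m$, and preserves causality.

Partial traces give $\beta(B_0\otimes I_m)=\beta(B_0)$ and $\mathrm{sens}(H_0\otimes I_m)=\mathrm{sens}(H_0)$. So $\gamma(A_0\otimes I_m)\le\sqrt m\,\gamma(A_0)$. The weights $P_0\otimes I_m/m$ in Lemma 2.1 give equality. We may thus take $m=1$ and replace $\sigma$ by $\tau\ge1$.

*Upper bound.* For scalar records, $\beta(B)^2$ is at most the sum of the squared $\ell_1$ norms of the rows. So $A=0$ has loss at most $n^{3/2}$, which settles the case $b\le\tau$.

For $b>\tau$, split each prefix into the earlier epochs and the current one.

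- For the earlier epochs, measure each epoch's total. The sensitivity is at most $\sqrt k$ and $\|W\|_F\le\sqrt{nk}$.
- For the current epoch, round the position down to a multiple of $\lceil\tau\rceil$. This costs bias at most $2\tau\sqrt n$. In each epoch, use a binary tree over the resulting blocks, with $d=O(\log(1+b/\tau))$ levels. The sensitivity is at most $\sqrt{kd}$ and $\|W\|_F\le\sqrt{nd}$.

Since $\gamma$ is a norm, the loss is $O(\tau\sqrt n\,(k+\sqrt k\,d))$.

*Lower bound.* Suppose $Z$ has $r$ columns, $ZZ^\top\in\mathcal Q$, and $ZZ^\top\preceq c^2P$ for some $P\in\mathcal P$. Then, for every $A$,
$$\|S_nZ\|_*\le c\,\gamma(A)+\sqrt r\,\beta(S_n-A)\le\sqrt{c^2/\tau^2+r}\;\mathcal L(A).\tag{13}$$

First let $Z$ be the indicator vector of the records of the first $\ell=\min\{b,\lceil\tau\rceil\}$ users. Take $P$ uniform over these users, with all-ones blocks. Then $r=1$ and $c=\ell\le2\tau$. Since $(S_nZ)_t\ge t\ell/b$, inequality (13) gives
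$$\mathcal L_{\rm off}\ge k\ell\sqrt{n/15}\ge\min\{n,\tau k\}\sqrt{n/15}.$$

Next suppose $b>\tau$. Diagonalizing the tridiagonal matrix $(S_n^\top S_n)^{-1}$ gives
$$s_j(S_n)=\Big(2\sin\frac{(2j-1)\pi}{4n+2}\Big)^{-1}\ge\frac n{\pi j}.$$
The right singular vectors have entries $\frac2{\sqrt{2n+1}}\cos\frac{(2j-1)(2i-1)\pi}{4n+2}$, whose squares are at most $2/n$.

Let $r=\lceil\sqrt k\,b/\tau\rceil\le n$, and let $Z$ consist of the top $r$ right singular vectors scaled by $\sqrt{n/(2r)}$. Then $ZZ^\top\in\mathcal Q$. With $P=I/b$ we may take $c^2=nb/(2r)\le\tau^2r/2$. Since $r\le2\sqrt k\,b/\tau$, inequality (13) gives
$$\frac{\mathcal L_{\rm off}}{\sqrt n}\ge\frac{n\log(1+r)}{\sqrt3\,\pi r}\ge\frac{\tau\sqrt k\log(1+b/\tau)}{2\sqrt3\,\pi}.$$
The two lower bounds together match the upper bound. ∎

**Proof (Proposition 5.1)** Offline, use (1) with $H=(1,1)$ and $W=\frac\rho{1+2\rho}(1,2)^\top$. The squared bias is convex in $x$, so its maximum occurs at a vertex of the square. That maximum is $\max\{5/(1+2\rho)^2,1\}$. The variance is $10\rho/(1+2\rho)^2$. For $\rho=1/20$ the squared error is therefore $50/11<4.55$.

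For a streaming mechanism, take $x=(\theta,\theta)$ with $\theta$ a uniform sign. Suppose an observation has laws $p,q$ under the two signs, with KL divergence at most $\kappa$ in both directions. The posterior mean $r=(p-q)/(p+q)$ satisfies
$$2\kappa\ge\int(p-q)\log\frac pq=4\,\mathbb E[r\operatorname{artanh}r]\ge4\,\mathbb Er^2.$$
Any estimate of $\theta$ from this observation thus has squared error at least $1-\kappa/2$.

The first output sees one record, so $\kappa=\rho$ is valid for it. The second estimates $2\theta$, and group privacy (Bun and Steinke, 2016) allows $\kappa=4\rho$. The total squared error is at least $(1-\rho/2)+4(1-2\rho)=4.575$. ∎
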